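# On the penalties at which the Lasso is sign consistent for the high-dimensional Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the incoherence $\eta$ of a Cox model can be if the Lasso recovers the true signs for all penalties between $\lambda$ and $R\lambda$. The answer depends on the sparsity $s$. For light-tailed covariates and $s^{-(d+1)/(2d)}\ll\lambda\ll s^{-(d+2)/(2d+2)}$, the sharp bound is $T_d\{(R+1)/(R-1)\}$, where $T_d$ is the Chebyshev polynomial of degree $d$. The usual bound $\eta\le1$ is necessary for $\lambda\ll1/s$ but not for $\lambda\gg1/s$. Above $s^{-3/4}$, the set of successful penalties can have any finite collection of gaps. We also show that the worst-case sample size for sign recovery under incoherence has order $s^2\ln p$. With fewer observations the whole path can fail, even when the information matrix is block diagonal.

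*AMS subject classifications:* 62N02, 62J07

*Keywords:* Chebyshev polynomial; Cox model; Lasso; Mutual incoherence; Sparse recovery

## 1. Introduction

Survival studies often record a large number $p$ of covariates, of which only a small number $s$ affect the hazard. The $\ell_1$-penalized partial likelihood of Tibshirani [15] is a standard tool for finding them. It is computed along a path of penalties $\lambda$, so one would like to know which part of that path has the correct signs.

For least squares the answer is simple. The penalties that produce a given sign vector form an interval; see, e.g., Mairal and Yu [11]. Whether the true sign vector can be recovered consistently is governed by an incoherence number $\eta$, with critical value 1 [18,19].

Huang et al. [6] established estimation bounds for the Cox Lasso, and Bradic et al. [3] studied selection with general concave penalties. Lv et al. [10] defined $\eta$ through the information matrix of the partial likelihood. They proved sign consistency under mutual incoherence when $n\gg s^4\ln p$. Their Theorem 3(a) states that if $\eta>1$, recovery fails with probability at least $1/2$ for any $\lambda>0$. Sufficient conditions for general smooth losses appear in [5,8,9], and Lee et al. [8] also give a converse for consistent estimators.

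Arguments of this kind are local: the penalty has to be small enough for a Taylor remainder to be negligible. The Cox path, however, is curved [13]. We know of no earlier result that identifies when the curvature overturns the incoherence condition, or what replaces that condition.

This paper answers both questions. We show that the dual variables of the Lasso are asymptotically polynomials in $\lambda$. Their degree increases by one at each of the scales
$$s^{-1},\quad s^{-3/4},\quad s^{-2/3},\quad s^{-5/8},\ \ldots,$$
and every polynomial of the permitted degree occurs. The incoherence number records only their values at zero. Consequently, the largest $\eta$ compatible with recovery throughout $[\lambda,2\lambda]$ is successively $1,3,17,99,\ldots$. In particular, Theorem 3(a) of [10] is false as stated, although its conclusion holds for small penalties. We also reduce the sufficient sample size from $s^4\ln p$ to $s^2\ln p$ and prove a matching lower bound for the entire path.

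Section 2 describes the model and Section 3 states the results. Section 4 gives numerical values and examples. The theorems are proved in Section 5, with auxiliary results in the Appendices.

We write $a_n\ll b_n$ if $a_n/b_n\to0$. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. The positive constants $c,C$ do not depend on $(n,p,s)$ and may change between occurrences. Except in one fixed-dimensional example, we let $n\to\infty$ with $\ln n=O(\ln p)$. We put $r_n=\sqrt{\ln(p)/n}$.

## 2. The Cox model and its Lasso path

Subject $i$ has a counting process $N_i$, a predictable at-risk indicator $Y_i$ and predictable covariates $Z_i(t)\in\mathbb R^p$ on $[0,\tau]$. The compensator of $N_i$ is $\int Y_i\exp(Z_i^\top\beta^0)\,d\Lambda_0$, with $\Lambda_0$ continuous. With $\bar N=\sum_iN_i$, let
$$\ell(\beta)=-\frac1n\sum_{i=1}^n\int_0^\tau Z_i^\top\beta\,dN_i+\frac1n\int_0^\tau\ln\Big(\sum_{i=1}^nY_ie^{Z_i^\top\beta}\Big)d\bar N .$$
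Our object of study is the random set
$$\mathcal G_n=\{\lambda>0:\ \text{some minimizer }\hat\beta\text{ of }\ell(\beta)+\lambda\|\beta\|_1\text{ has }\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta^0)\}.$$

### 2.1. Further notation

Let $S$ be the support of $\beta^0$, $s=|S|\ge1$ and $\sigma=\operatorname{sign}(\beta^0_S)$. Vectors in $\mathbb R^S$ are extended by zeros when needed.

Let $\hat{\mathrm E}_{t,\beta}$ denote averaging over subjects with probabilities $w_i(t,\beta)\propto Y_i(t)e^{Z_i(t)^\top\beta}$. Averages over an empty risk set are set to zero. Then
$$\dot\ell(\beta)=-\frac1n\sum_i\int Z_i\,dN_i+\frac1n\int\hat{\mathrm E}_{t,\beta}Z\,d\bar N,\qquad \ddot\ell(\beta)=\frac1n\int\widehat{\operatorname{Cov}}_{t,\beta}(Z)\,d\bar N .$$
Similarly, $\mathrm E_{t,\beta}$ denotes expectation under the population law reweighted by $Y(t)e^{Z(t)^\top\beta}$. Put $\mu(dt)=\mathrm E\{Y(t)e^{Z(t)^\top\beta^0}\}d\Lambda_0(t)$. The information matrix and the population gradient are
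$$\Sigma=\int\operatorname{Cov}_{t,\beta^0}(Z)\,\mu(dt),\qquad \Gamma(\delta)=\int(\mathrm E_{t,\beta^0+\delta}Z-\mathrm E_{t,\beta^0}Z)\,\mu(dt),\quad\delta\in\mathbb R^S .$$
Thus $\Gamma(0)=0$, and the Jacobian of $\Gamma$ at zero is $\Sigma_{\cdot S}$. Finally, let
$$B=\Sigma_{S^cS}\Sigma_{SS}^{-1},\qquad\eta=\|B\sigma\|_\infty .$$
The mutual incoherence condition of [10] is $\|B\|_\infty\le1-\gamma$, which implies $\eta\le1-\gamma$.

## 3. Dual paths and statistical theory

### 3.1. The witness

We use the primal–dual witness of Wainwright [18] with the signs fixed in advance. Define
$$\check\beta(\lambda)=\arg\min_{\beta\in\mathbb R^S}\{\ell(\beta)+\lambda\sigma^\top\beta\},\qquad \check z(\lambda)=-\dot\ell_{S^c}\{\check\beta(\lambda)\}/\lambda .$$
Existence and uniqueness of $\check\beta(\lambda)$, with probability tending to one, are part of each assertion about it below. Given these, the Kuhn–Tucker conditions yield two facts.

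- **(W1)** If $\lambda\in\mathcal G_n$, then $\|\check z(\lambda)\|_\infty\le1$.
- **(W2)** If $\operatorname{sign}\{\check\beta(\lambda)\}=\sigma$ and $\|\check z(\lambda)\|_\infty<1$, then $\check\beta(\lambda)$ is the unique Lasso solution and $\lambda\in\mathcal G_n$.

For uniqueness in (W2), put $z=(\sigma,\check z)$. The vector $\check\beta$ minimizes $\ell(\beta)+\lambda z^\top\beta$ over $\mathbb R^p$, and $\|\beta\|_1\ge z^\top\beta$, strictly unless $\beta_{S^c}=0$.

### 3.2. Small penalties

In the following assumptions $K$ is a fixed constant.

**Assumption 1.** The triples $(N_i,Y_i,Z_i)$ are iid, $N_i(\tau)\le1$, and different subjects have no common jump.

**Assumption 2.** $\Lambda_0(\tau)\le K$, and for all $j$ and $t$ we have $|Z_j(t)|\le K$, $|Z(t)^\top\beta^0|\le K$ and $\Pr\{Y(t)=1\}\ge1/K$.

**Assumption 3.** $\|\Sigma_{SS}\|_2$, $\|\Sigma_{SS}^{-1}\|_\infty$ and $\|B\|_\infty$ are at most $K$.

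The bound on the risk score is not listed in [10], where the concentration bounds instead carry a factor exponential in $\|\beta^0\|_1$. We allow $\|\beta^0\|_1\to\infty$. Assumption 3 permits $\eta>1$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $r_n\ll\lambda_n\ll1/s$. Such penalties exist exactly when $n\gg s^2\ln p$. Fix $\gamma>0$.*

*(a) If $\eta\le1-\gamma$ and $\min_{j\in S}|\beta_j^0|\ge2K\lambda_n$, then with probability tending to one the Lasso solution at $\lambda_n$ is unique and has the correct signs.*

*(b) If $\eta\ge1+\gamma$, then $\Pr(\lambda_n\in\mathcal G_n)\to0$.*

This is the range covered by a local argument of the type used in [8,9]. The remaining results concern what lies outside it.

### 3.3. The necessary condition at larger penalties

**Assumption 4.** $\mathrm E\exp\{\sup_t|v^\top Z_S(t)|/K\}\le2$ for every unit vector $v\in\mathbb R^S$.

This holds, for example, for time-constant sub-Gaussian vectors. For $d\ge1$ define
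$$\lambda_d^*=s^{-(d+1)/(2d)}.$$
Recall that the Chebyshev polynomial $T_d$ is determined by $T_d(\cos x)=\cos(dx)$.

**Theorem 2.** *Suppose that Assumptions 1–4 hold, $n\gg s^2\ln p$ and $\lambda_n\gg r_n$. Let $R=R_n>1$ satisfy $R\lambda_n\sqrt s\ln n\to0$, and put $I_n=[\lambda_n,R\lambda_n]$. Fix an integer $d\ge0$.*

*(a) There are nonrandom vectors $c_0=B\sigma,c_1,c_2,\ldots$, with $\|c_k\|_\infty\le(C\sqrt s)^{k+1}$, such that*
$$\sup_{\lambda\in I_n}\Big\|\check z(\lambda)-\sum_{k\ge0}c_k\lambda^k\Big\|_\infty=o_p(1).$$
*If $R\lambda_n\ll\lambda^*_{d+1}$, the series may be truncated at degree $d$.*

*(b) Suppose that $\inf_{\lambda\in I_n}\Pr(\lambda\in\mathcal G_n)$ is bounded away from zero. If $R\lambda_n\ll\lambda^*_{d+1}$, then*
$$\eta\le\{1+o(1)\}\,T_d\Big(\frac{R+1}{R-1}\Big).\tag{1}$$
*If instead $R\gg\ln^2(2s)$, then $\eta\le1+o(1)$.*

The case $d=0$ of (1) is the classical condition. The last assertion shows that this condition remains necessary for recovery over a sufficiently wide window.

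### 3.4. Sharpness

**Theorem 3.** *Fix $R>1$. Let $s\to\infty$ through even integers, with $p\ge2s$, $n\gg s^2\ln p$ and $\lambda_n\sqrt s\ln n\to0$.*

*(a) Let $d\ge1$ and $\lambda_n\gg\lambda_d^*$. Given real polynomials $P_1,\ldots,P_m$ of degree at most $d$, put $P=(P_1,\ldots,P_m,0,\ldots,0)^\top$. There are models satisfying Assumptions 1–4 with $B\sigma=P(0)$, $\|B\|_\infty=\eta$ and*
$$\sup_{1\le y\le R}\|\check z(y\lambda_n)-P(y)\|_\infty=o_p(1).\tag{2}$$

*(b) Let $\lambda_n\gg1/s$. For every $f$ in a dense subset of $C[0,R]$, there are models satisfying Assumptions 1–3 for which (2) holds with $P=(f,0,\ldots,0)^\top$, and $\|B\sigma-P(0)\|_\infty\to0$.*

*In both cases the covariates are constant in time. With probability tending to one, throughout $[\lambda_n,R\lambda_n]$ the vector $\check\beta$ has the correct signs and $\|\check\beta-\beta^0\|_2\le C\sqrt s\,\lambda_n$.*

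By (W2), the choice $P_1(y)=(1-\gamma)T_d\{(R+1-2y)/(R-1)\}$ shows that (1) cannot be improved.

**Corollary 1.** *In the setting of Theorem 3(a), for each $\gamma\in(0,1)$ there are models with*
$$\eta=(1-\gamma)T_d\Big(\frac{R+1}{R-1}\Big),\qquad\Pr([\lambda_n,R\lambda_n]\subset\mathcal G_n)\to1 .$$

In these models the Lasso is also $\ell_2$-consistent. Theorem 3(b) shows that Assumption 4 cannot be dropped from Theorem 2. Without it, $\eta$ can be arbitrarily large for any fixed $R$ as soon as $\lambda_n\gg1/s$.

The degree also determines whether the true model can leave the path and return.

**Corollary 2.** *(a) In the setting of Theorem 2, let $R$ be fixed, $\lambda_n\ll s^{-3/4}$ and $\min_{j\in S}|\beta^0_j|\gg\lambda_n+s\lambda_n^2$. Fix $\gamma>0$. With probability tending to one, whenever $\|\check z\|_\infty\le1-\gamma$ at two points of $I_n$, the interval between them lies in $\mathcal G_n$.*

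*(b) In the setting of Theorem 3, let $\lambda_n\gg s^{-3/4}$, and let $(u_k,v_k)$, $k\le m$, be subintervals of $[1,R]$. There are models satisfying Assumptions 1–4 and mutual incoherence for which the following holds with probability tending to one. For all $y\in[1,R]$ outside any fixed neighborhood of the endpoints $u_k,v_k$,*
$$y\lambda_n\in\mathcal G_n\iff y\notin\textstyle\bigcup_k(u_k,v_k).$$

### 3.5. The necessary sample size

The penalty must exceed the noise level $r_n$, while curvature can require it to be $O(1/s)$. The next theorem shows that these two requirements can exclude every penalty.

**Theorem 4.** *There is a constant $c_*>0$ with the following property. Let $s\to\infty$, $p\ge2s$ and $s+\ln p\ll n\le c_*s^2\ln p$. Then there are models satisfying Assumptions 1–4, with $\Sigma_{S^cS}=0$ and $\beta_j^0=s^{-1/2}$ for $j\in S$, such that $\Pr(\mathcal G_n=\emptyset)\to1$.*

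When $n\gg s\ln p$, these models satisfy both the incoherence condition and the minimum signal condition of [10]. Hence the sample size in Theorem 1 has the optimal order, including the logarithm.

## 4. Numerical values and examples

### 4.1. The sharp constants

Table 1 evaluates the bound (1), which is sharp by Theorem 1 and Corollary 1. No simulation is involved.

**Table 1.** Supremum of the incoherence values compatible with recovery on $[\lambda,R\lambda]$.

| $d$ | Range of $\lambda$ | $R=2$ | $R=10$ | $R=100$ |
|---|---|---|---|---|
| 0 | $r_n\ll\lambda\ll s^{-1}$ | 1 | 1 | 1 |
| 1 | $s^{-1}\ll\lambda\ll s^{-3/4}$ | 3 | 1.22 | 1.02 |
| 2 | $s^{-3/4}\ll\lambda\ll s^{-2/3}$ | 17 | 1.99 | 1.08 |
| 3 | $s^{-2/3}\ll\lambda\ll s^{-5/8}$ | 99 | 3.64 | 1.19 |
| 4 | $s^{-5/8}\ll\lambda\ll s^{-3/5}$ | 577 | 6.90 | 1.34 |

### 4.2. A family of models

Let $U$ be uniform on $[-1,1]$, and let $\varepsilon_1,\ldots,\varepsilon_p$ be independent Rademacher variables, independent of $U$. Write $\bar\varepsilon=s^{-1}\sum_{j\le s}\varepsilon_j$. For bounded functions $\psi_1,\ldots,\psi_m$, set
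$$Z_j=\frac U{\sqrt s}+\varepsilon_j-\bar\varepsilon\ \ (j\le s),\qquad Z_{s+k}=\psi_k(U)+\varepsilon_{s+k}\ \ (k\le m),\qquad Z_j=\varepsilon_j\ \ (j>s+m).\tag{3}$$
Take $S=\{1,\ldots,s\}$ and $\beta^0_S=\mathbf 1/\sqrt s$, so that $Z^\top\beta^0=U$. The failure time is exponential with rate $e^U$, and censoring occurs only at $\tau=1$.

Put $q(t,\theta)=\mathrm E\exp(\theta U-te^U)$ and $\nu=\mu([0,1])$. At $\beta=\theta\beta^0$, the population gradient for a covariate $\psi(U)$ is
$$g_\psi(\theta)=\mathrm E\{\psi(U)\rho_\theta(U)\},\qquad\rho_\theta(u)=\int_0^1e^{-te^u}\Big\{e^{\theta u}\frac{q(t,1)}{q(t,\theta)}-e^u\Big\}dt .$$
Write $g$ for $g_\psi$ when $\psi(u)=u$. These functions are analytic, vanish at $\theta=1$, and do not depend on $(n,p,s)$. Also $g'>0$, since $g'$ is an integrated variance. By independence,
$$\Sigma_{SS}=g'(1)\frac{\mathbf 1\mathbf 1^\top}s+\nu\Big(I-\frac{\mathbf 1\mathbf 1^\top}s\Big),\qquad\Sigma_{s+k,S}=g'_{\psi_k}(1)\frac{\mathbf 1^\top}{\sqrt s},\tag{4}$$
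and the other rows of $\Sigma_{S^cS}$ vanish. Thus $\|B\|_\infty=\eta$. Assumptions 1–4 hold whenever $\eta$ and the $\psi_k$ are uniformly bounded.

**Lemma 1.** *For any $\theta\ne1$ and $k\ge1$, the numbers $g_\psi(\theta),g'_\psi(1),\ldots,g_\psi^{(k)}(1)$ can be prescribed arbitrarily by a choice of bounded $\psi$.*

This already gives a counterexample to Theorem 3(a) of [10] with two covariates and a fixed penalty. Take $s=1$, $p=2$ and $\lambda=-g(1/2)>0$. Given $\eta_0>1$, choose $\psi_1$ with $g_{\psi_1}(1/2)=0$ and $g'_{\psi_1}(1)=\eta_0g'(1)$. Then $\eta=\eta_0$.

By Lemma 2 in Appendix A, $\dot\ell(\theta\beta^0)\to(g(\theta),g_{\psi_1}(\theta))^\top$ in probability. The convergence is locally uniform because $\dot\ell$ is Lipschitz. Hence $\check\beta\to1/2$ and $\check z\to0$, and (W2) gives $\Pr(\lambda\in\mathcal G_n)\to1$. The proof in [10] replaces an averaged Hessian by $\Sigma$, a step justified there only for $\lambda$ of order $r_n$.

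## 5. Proofs of the theorems

We use two propositions, proved in Appendix B. Both assume Assumptions 1–3 and $sr_n\to0$. Write $\|\delta\|_Z=\max_i\sup_t|Z_i(t)^\top\delta|$.

**Proposition 1.** *Let $r_n\le\kappa\ll1/s$. With probability tending to one, the following statements hold.*

*(a) $\|\dot\ell(\beta^0)\|_\infty\le Cr_n$, and every $\delta\in\mathbb R^S$ with $\|\delta\|_Z\le2$ satisfies*
$$\max_{j\le p}\|\ddot\ell_{jS}(\beta^0+\delta)-\Sigma_{jS}\|_2\le C(\|\delta\|_2+\sqrt s\,r_n).$$

*(b) Whenever $\lambda>0$, $\delta\in\mathbb R^S$ and $\zeta\in\mathbb R^{S^c}$ satisfy $\|\delta\|_Z\le1$, $\|\delta\|_2\le C\sqrt s\lambda$ and $\|\dot\ell(\beta^0+\delta)+\lambda(\sigma,\zeta)\|_\infty\le\kappa$, we have*
$$\|\check\beta(\lambda)-\beta^0-\delta\|_\infty+\lambda\|\check z(\lambda)-\zeta\|_\infty\le C\kappa(1+s\lambda).$$

The second proposition compares the witness with its population path, a Cox analog of the noiseless Lasso studied in [17].

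**Proposition 2.** *Let $b\le1$. Suppose that $\delta:[0,b]\to\mathbb R^S$ is nonrandom and $C\sqrt s$-Lipschitz in $\|\cdot\|_2$, with $\delta(0)=0$ and*
$$\Gamma_S\{\delta(\lambda)\}=-\lambda\sigma.\tag{5}$$
*Suppose also that $W=\sup_{\lambda,t}|Z(t)^\top\delta(\lambda)|$ satisfies $\mathrm E\{e^W1(W>1)\}\le n^{-2}$. Put $\zeta(\lambda)=-\Gamma_{S^c}\{\delta(\lambda)\}/\lambda$. With probability tending to one, for all $\lambda\in(0,b]$,*
$$\|\check\beta(\lambda)-\beta^0-\delta(\lambda)\|_\infty+\lambda\|\check z(\lambda)-\zeta(\lambda)\|_\infty\le Cr_n(1+s\lambda).\tag{6}$$

The right side of (6) is $o(\lambda)$, uniformly over $\lambda\ge\lambda_n\gg r_n$.

### 5.1. Proof of Theorem 1

Take $\delta=-\lambda_n\Sigma_{SS}^{-1}\sigma$ and $\zeta=B\sigma$. Then $\|\delta\|_\infty\le K\lambda_n$, $\|\delta\|_Z\le K^2s\lambda_n\to0$ and $\Sigma_{\cdot S}\delta=-\lambda_n(\sigma,\zeta)$. Integrating the Hessian bound in Proposition 1(a) along $[0,\delta]$ shows that part (b) applies with $\kappa=C(r_n+s\lambda_n^2)=o(\lambda_n)$. Therefore
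$$\|\check\beta-\beta^0\|_\infty\le\{K+o_p(1)\}\lambda_n,\qquad\|\check z\|_\infty=\eta+o_p(1).$$
The two assertions follow from (W2) and (W1). □

### 5.2. Proof of Theorem 2

*Step 1: Analytic continuation.* Let $\delta\in\mathbb C^S$ with $\|\delta\|_2\le r$. For small $r$, Assumption 4 gives $\mathrm E|e^{Z(t)^\top\delta}-1|^2\le Cr^2$. By Assumption 2 we can fix $r$, depending only on $K$, so that the denominator in $\mathrm E_{t,\beta^0+\delta}$ has modulus at least $c$. By Cauchy–Schwarz, the numerator is bounded both for each $Z_j$ and for each $v^\top Z_S$ with $\|v\|_2=1$. Thus $\Gamma$ is holomorphic on this ball, and
$$\|\Gamma_S\|_2\le C,\qquad\|\Gamma\|_\infty\le C .$$
Cauchy's estimates on complex lines give $\|D\Gamma_S(\delta)-\Sigma_{SS}\|_2\le C\|\delta\|_2$ for $\|\delta\|_2\le r/4$. Hence
$$\delta\mapsto\delta-\Sigma_{SS}^{-1}\{\Gamma_S(\delta)+\lambda\sigma\}$$
is a $1/2$-contraction on a ball of some constant radius $r'$. It preserves that ball for all complex $\lambda$ with $K\sqrt s|\lambda|\le r'/2$. Its iterates from zero converge uniformly in $\lambda$. The limit $\delta(\lambda)$ is holomorphic, is real for real $\lambda$, and solves (5).

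Write $\delta(\lambda)=\sum_{k\ge1}\delta_k\lambda^k$ and $\zeta(\lambda)=\sum_{k\ge0}c_k\lambda^k$. Differentiation at zero and Cauchy's estimates yield
$$\delta_1=-\Sigma_{SS}^{-1}\sigma,\quad c_0=B\sigma,\quad\|\delta_k\|_2\le(C\sqrt s)^k,\quad\|c_k\|_\infty\le(C\sqrt s)^{k+1}.\tag{7}$$

*Step 2: Passage to the sample.* Put $b=R\lambda_n$. By (7), $\delta$ is $C\sqrt s$-Lipschitz on $[0,b]$. Moreover,
$$W\le\sum_{k\ge1}b^k\sup_t|Z(t)^\top\delta_k|,$$
so the sub-exponential norm of $W$ is at most $C\sqrt s\,b=o(1/\ln n)$. Proposition 2 therefore applies. For large $n$, (7) also gives, for every $d\ge0$,
$$\sup_{\lambda\le b}\Big\|\sum_{k>d}c_k\lambda^k\Big\|_\infty\le2C\sqrt s\,(C\sqrt s\,b)^{d+1}.\tag{8}$$
For fixed $d$, this tends to zero when $b\ll\lambda^*_{d+1}$. This proves (a).

*Step 3: Extrapolation to zero.* The function $\zeta$ is nonrandom. Under the hypothesis of (b), (W1) and (6) therefore force $\sup_{I_n}\|\zeta\|_\infty\le1+o(1)$. By (8), the same bound holds for its truncation.

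We now use a standard device for extrapolating analytic functions; see, e.g., [4]. Chebyshev's extremal inequality [14] states that every real polynomial $Q$ of degree at most $d$ satisfies
$$|Q(0)|\le T_d\Big(\frac{R+1}{R-1}\Big)\max_{I_n}|Q| .$$
Applying it to each coordinate of the truncation gives (1).

For the last assertion take $d=\lceil\ln s\rceil$. The bound (8) still tends to zero, since $\sqrt s\,b\to0$. If $R\gg\ln^2(2s)$, then
$$T_d\Big(\frac{R+1}{R-1}\Big)=\cosh\Big(d\ln\frac{\sqrt R+1}{\sqrt R-1}\Big)\to1.\qquad\square$$

### 5.3. Proof of Theorem 3

Put $x_n=\sqrt s\lambda_n\to0$. In both parts, $r_n\ll1/s\ll\lambda_n$.

*Part (a).* We use model (3). With $x=\sqrt s\lambda$ and $\theta(x)=g^{-1}(-x)$, equation (5) is solved by $\delta(\lambda)=\{\theta(x)-1\}\beta^0$. The corresponding dual path is
$$\zeta_{s+k}(\lambda)=-\sqrt s\,g_{\psi_k}\{\theta(x)\}/x\quad(k\le m),$$
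with all other coordinates zero.

The map $x\mapsto\theta(x)$ is analytic with nonzero derivative. By Lemma 1 there are bounded functions $\chi_0,\ldots,\chi_d$, independent of $n$, such that
$$-g_{\chi_l}\{\theta(x)\}=x^{l+1}+O(x^{d+2}).$$
If $P_k(y)=\sum_lP_{kl}y^l$, choose
$$\psi_k=\sum_{l=0}^d\frac{P_{kl}}{\sqrt s\,x_n^l}\,\chi_l .$$
The condition $\lambda_n\gg\lambda_d^*$ says exactly that $\sqrt s\,x_n^d\to\infty$. Hence $\sup|\psi_k|\to0$. By linearity of $\psi\mapsto g_\psi$,
$$\zeta_{s+k}(y\lambda_n)=P_k(y)+O(x_ny^{d+1}),\qquad0<y\le R.$$
Letting $y\downarrow0$ gives $B\sigma=P(0)$, so Assumptions 1–4 hold. Since $W=O(x_n)$, Proposition 2 applies and yields (2). It also gives the correct signs and the $\ell_2$ bound, because each active coordinate of $\beta^0+\delta(\lambda)$ is $\{1+o(1)\}/\sqrt s\gg\lambda_n$.

*Part (b).* We add a rare subgroup whose members have the same risk distribution as everyone else. Split $S$ into two halves and define the orthonormal vectors
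$$a_1=\frac{(1,\ldots,1,3,\ldots,3)^\top}{\sqrt{5s}},\qquad a_2=\frac{(3,\ldots,3,-1,\ldots,-1)^\top}{\sqrt{5s}}.$$
Then $\mathbf 1=\sqrt{s/5}\,(2a_1+a_2)$. Let $\Pi$ be the projection onto $\{a_1,a_2\}^\perp$, which subtracts the mean within each half.

In addition to $U$ and $\varepsilon$, take independent variables $\xi$, $J$ and $A$. Here $\xi$ is Rademacher, $J$ is Bernoulli with mean $x_n^2$, and $A$ is uniform on $[-\nu/R,\nu/R]$. For a fixed bounded $\psi$, set
$$V=(1-J)\xi+\frac{JA}{x_n},\qquad Z_S=Ua_1+Va_2+\Pi\varepsilon_S,\qquad Z_{s+1}=\frac{J\psi(A)}{s\lambda_n}+\varepsilon_{s+1}.$$
Let $Z_j=\varepsilon_j$ for $j>s+1$ and $\beta^0_S=a_1$. The risk score is again $U$, and failure and censoring are as before.

The covariates are uniformly bounded because $s\lambda_n\to\infty$. We have
$$\Sigma_{SS}=g'(1)a_1a_1^\top+\nu\operatorname{Var}(V)a_2a_2^\top+\nu\Pi,\qquad\operatorname{Var}(V)\to1+\mathrm EA^2 .$$
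The only possibly nonzero row of $B$ is $\mathrm E\{A\psi(A)\}\,a_2^\top/\{\sqrt s\operatorname{Var}(V)\}$. Thus Assumptions 1–3 hold.

For $\lambda=y\lambda_n$ and $\delta=(\theta-1)a_1+x_n\vartheta a_2$, equation (5) becomes
$$g(\theta)=-\frac{2x_ny}{\sqrt5},\qquad H_n(\vartheta):=\frac{\mathrm E(Ve^{x_n\vartheta V})}{x_n\mathrm Ee^{x_n\vartheta V}}=-\frac y{\sqrt5\,\nu}.$$
On compact sets, $\mathrm Ee^{x_n\vartheta V}=1+O(x_n^2)$, and $H_n$ converges together with its derivative to
$$H(\vartheta)=\vartheta+\mathrm E(Ae^{\vartheta A}).$$
Here $H(0)=0$ and $H'\ge1$. The solution $\vartheta_n(y)$ is therefore uniformly Lipschitz on $[0,R]$, and converges uniformly to $\vartheta(y)=H^{-1}\{-y/(\sqrt5\nu)\}$. Since $|\vartheta(y)A|\le1/\sqrt5$, we have $W\le1$ for large $n$. Proposition 2 applies, and the signs and the $\ell_2$ bound follow as in (a).

As $x_n^2/(s\lambda_n)=\lambda_n$,
$$\Gamma_{s+1}(\delta)=\nu\lambda_n\big[\mathrm E\{\psi(A)(e^{\vartheta A}-1)\}+o(1)\big].$$
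Hence (2) holds with
$$f(y)=\frac{\mathrm E[\psi(A)\{e^{\vartheta(y)A}-1\}]}{\sqrt5\,H\{\vartheta(y)\}}.$$
Its value at zero, defined by continuity, is $\mathrm E\{A\psi(A)\}/\{\sqrt5(1+\mathrm EA^2)\}$. This is the limit of the first coordinate of $B\sigma$.

It remains to prove that the linear space of these functions is dense. Use $\vartheta$ as the variable, and suppose that a finite signed measure $\pi$ annihilates the space. Then
$$\int\frac{e^{\vartheta a}-1}{H(\vartheta)}\,\pi(d\vartheta)=0\qquad(|a|\le\nu/R).$$
Differentiating in $a$ shows that all moments of $\{\vartheta/H(\vartheta)\}\pi(d\vartheta)$ vanish. The factor $\vartheta/H(\vartheta)$ is continuous and positive, so $\pi=0$. Density follows from the Hahn–Banach theorem. □

**Proof of Corollary 2.** In (a), (7) gives $\|\delta(\lambda)\|_\infty\le K\lambda+Cs\lambda^2$. By (6), the signs of $\check\beta$ are correct throughout $I_n$. By Theorem 2(a), $\check z$ is affine up to $o_p(1)$. Convexity of the norm and (W2) give the claim.

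For (b), apply Theorem 3(a) with $P_k(y)=1+(y-u_k)(v_k-y)/R^2$. On $[0,R]$ this polynomial is nonnegative. It exceeds one on $(u_k,v_k)$ and is less than one outside $[u_k,v_k]$, in particular at zero. Now use (W1) and (W2). □

### 5.4. Proof of Theorem 4

By Lemma 1, choose $\psi_1$ with $g'_{\psi_1}(1)=0$ and $g''_{\psi_1}(1)\ne0$. For each $\theta\ne1$ there is also a $\psi$ with $g'_\psi(1)=0$ and $g_\psi(\theta)\ne0$. By compactness, finitely many fixed functions satisfy
$$g'_{\psi_k}(1)=0\quad(k\le m),\qquad\max_{k\le m}|g_{\psi_k}(\theta)|\ge c(\theta-1)^2\quad(0\le\theta\le2).\tag{9}$$
Use them in (3). By (4), $\Sigma_{S^cS}=0$.

Write $\beta\in\mathbb R^S$ as $\theta\beta^0+\phi$ with $\phi\perp\mathbf 1$. Its linear predictor is $\theta U_i+X_i$, where $X_i=\varepsilon_{iS}^\top\phi$. Define the residuals
$$\hat M_i(\theta,\phi)=N_i(1)-\int w_i(t,\beta)\,d\bar N(t).$$
The gradient for any covariate $v=(v_i)$ is $\dot\ell_v=-n^{-1}\sum_iv_i\hat M_i$.

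Let $\mathcal F$ be generated by the $U_i$, the failure times and the covariates $s+1,\ldots,s+m$. It is independent of the $\varepsilon_{iS}$. With probability tending to one, at least $cn$ subjects fail and at least $cn$ survive to time 1. We work on this event. All bounds below are uniform in $\theta\in[0,2]$, and $\hat{\mathrm E}_t$ refers to the weights at $(\theta,0)$. These weights lie between $c/n$ and $C/n$ on each risk set.

*Step 1: The minimizer in $\phi$.* Suppose that $b_i(\theta)$ is $\mathcal F$-measurable, bounded, and has a bounded derivative. Bound the supremum over $\theta$ by the value at zero plus the integral of the derivative. Conditional second moments then give
$$\sup_\theta\Big\|\frac1n\sum_ib_i(\theta)\varepsilon_{iS}\Big\|_2=O_p(\sqrt{s/n}).\tag{10}$$
Taking $b_i=\hat M_i(\theta,0)$ bounds $\nabla_\phi\ell(\theta,0)$. The remainder after this linear term is
$$D_\theta(\phi)=\ell(\theta,\phi)-\ell(\theta,0)-\phi^\top\nabla_\phi\ell(\theta,0)=\frac1n\int\ln\hat{\mathrm E}_te^{X-\hat{\mathrm E}_tX}\,d\bar N .$$

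We bound it below by a small-ball argument, as in [12]. Group the survivors into disjoint pairs $(i,i')$. Since $e^y-1-y\ge\min(y^2,1)/3$, for $0<\|\phi\|_2\le1$ and $v=\phi/\|\phi\|_2$ we have
$$\hat{\mathrm E}_te^{X-\hat{\mathrm E}_tX}\ge1+\frac cn\sum_{(i,i')}\min\{(X_i-X_{i'})^2,1\}\ge1+c\|\phi\|_2^2\Big[\frac1n\sum_{(i,i')}\min\{|v^\top(\varepsilon_{iS}-\varepsilon_{i'S})|,1\}\Big]^2 .$$
The bracket has conditional mean at least $c$ by the Paley–Zygmund inequality. Its deviation from the mean is $O_p(\sqrt{s/n})$ uniformly in $v$, by symmetrization and contraction [7, Theorem 4.12]. Hence $D_\theta(\phi)\ge c\|\phi\|_2^2$ on the unit ball.

The same bound shows that no nonzero $\phi$ makes $X$ constant on the survivors, so $\ell(\theta,\cdot)$ is strictly convex. By (10) it has a unique minimizer $\phi_\theta$, and
$$\|\phi_\theta\|_2^2+D_\theta(\phi_\theta)=O_p(s/n).\tag{11}$$

*Step 2: A successful penalty must be small.* Put $\tilde X=X-\ln\hat{\mathrm E}_te^X$. For a bounded covariate $v$,
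$$\hat{\mathrm E}_t(ve^{\tilde X})-\hat{\mathrm E}_tv-\widehat{\operatorname{Cov}}_t(v,X)=\hat{\mathrm E}_t\{(v-\hat{\mathrm E}_tv)(e^{\tilde X}-1-\tilde X)\}.$$
The last factor is nonnegative and has mean $\ln\hat{\mathrm E}_te^{X-\hat{\mathrm E}_tX}$. Therefore
$$\Big|\dot\ell_v(\theta,\phi)-\dot\ell_v(\theta,0)-\frac1n\int\widehat{\operatorname{Cov}}_t(v,X)\,d\bar N\Big|\le CD_\theta(\phi).$$
Take $\phi=\phi_\theta$, and let $v$ be $U$ or one of the $Z_{s+k}$. The covariance term is $O_p(s/n)$ by (10) and (11), with $b_i=\int w_i(v_i-\hat{\mathrm E}_tv)\,d\bar N$. Also, $\dot\ell_v(\theta,0)$ is uniformly within $O_p(n^{-1/2})$ of its population value. To see this, apply Lemma 2 to its value at zero and to its derivative in $\theta$, and integrate. With $\omega=n^{-1/2}+s/n$, we obtain
$$\dot\ell_U(\theta,\phi_\theta)=g(\theta)+O_p(\omega),\qquad\dot\ell_{s+k}(\theta,\phi_\theta)=g_{\psi_k}(\theta)+O_p(\omega).\tag{12}$$

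Now let $\lambda\in\mathcal G_n$, with sign-correct solution $(\theta,\phi)$. Then $\theta>0$, $\nabla_\phi\ell=0$ and $\dot\ell_U=-\sqrt s\lambda<0$. By (12), $\dot\ell_U(2,\phi_2)>0$ with probability tending to one. Monotonicity of the gradient then gives $\theta\le2$, so $\phi=\phi_\theta$. Dual feasibility, (9) and (12) yield
$$c(\theta-1)^2\le\lambda+O_p(\omega),\qquad\sqrt s\lambda\le C|\theta-1|+O_p(\omega).$$
Thus $s\lambda^2\le C\lambda+O_p(\omega)$. Since $\omega/s=(s\sqrt n)^{-1}+n^{-1}$, solving this inequality gives, uniformly over $\mathcal G_n$,
$$\lambda\le C_1/s+O_p(n^{-1/2})\le\{C_1\sqrt{c_*}+o_p(1)\}r_n,\tag{13}$$
where $C_1$ does not depend on $c_*$.

*Step 3: A successful penalty must exceed the noise.* The Bregman divergence $D$ of $\ell$ between two parameters is the integral, against $d\bar N/n$, of the Kullback–Leibler divergence between their weights. By the Pinsker and Cauchy–Schwarz inequalities, their residuals satisfy
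$$n^{-1}\|\hat M-\hat M'\|_1\le\sqrt{2D}.\tag{14}$$
Every survivor has $\hat M_i(\theta,0)\le-c$. By (11) and (14), with probability tending to one, at least $cn$ entries of $\hat M(\theta,\phi_\theta)$ are at most $-c$, for every $\theta$.

Condition on $\mathcal F$ and the $\varepsilon_{iS}$. For fixed $\theta$, the gradients $\dot\ell_j(\theta,\phi_\theta)$, $j>s+m$, are independent Rademacher sums. Decreasing the absolute coefficients of such a sum increases its two-sided tail by at most a factor two [7, Theorem 4.4]. We may thus compare with a sum of $cn$ equal coefficients. Since $\ln p\ll n$, the binomial lower tail bound gives a constant $c_1>0$ with
$$\Pr\{|\dot\ell_j(\theta,\phi_\theta)|>2c_1r_n\}\ge p^{-1/2}.$$
There are at least $p/3$ such indices. The probability that none exceeds this level is at most $\exp(-\sqrt p/3)$. A union bound covers a grid of mesh $n^{-2}$ in $[0,2]$.

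Between $(\theta,\phi_\theta)$ and $(\theta',\phi_{\theta'})$, the sum of the two Bregman divergences is
$$(\theta-\theta')\{\dot\ell_U(\theta,\phi_\theta)-\dot\ell_U(\theta',\phi_{\theta'})\}\le4|\theta-\theta'| .$$
By (14), moving to the nearest grid point changes each $\dot\ell_j$ by $O(1/n)$. Hence, with probability tending to one,
$$\inf_{0\le\theta\le2}\ \max_{j>s+m}|\dot\ell_j(\theta,\phi_\theta)|\ge c_1r_n .$$
Every $\lambda\in\mathcal G_n$ is then at least $c_1r_n$. This contradicts (13) when $C_1\sqrt{c_*}<c_1$. □

## 6. Concluding remarks

The information matrix determines the dual path of the Cox Lasso only at $\lambda=0$. That value settles sign consistency for $r_n\ll\lambda\ll1/s$. At larger penalties, the sharp necessary condition on it is the Chebyshev bound (1).

The effect comes from nonlinear dependence of inactive covariates on active ones within the risk sets. If $Z_{S^c}$ is a linear function of $Z_S$ plus noise independent of $(Z_S,Y)$, then $\Gamma_{S^c}=B\Gamma_S$ and the population dual path is constant. The Gaussian designs with independent censoring simulated in [10] are of this type.

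Our results are sharp over classes of models, and particular designs may need fewer than $s^2\ln p$ observations. We have not described the dual path for general designs below that sample size.

## Appendix A. Concentration of risk-set averages

**Lemma 2.** *Suppose that Assumptions 1–2 hold. Let $f,h_1,h_2$ be nonrandom functions bounded by $C$ on the range of $Z(t)$. Let $\hat h_k(t)$ be the sample average of $h_k\{Z_i(t)\}$ with weights proportional to $Y_i(t)e^{f\{Z_i(t)\}}$, and let $\bar h_k(t)$ be its population version. For $0<y\le1$,*
$$\Pr\Big(\Big|\frac1n\int\hat h_1\hat h_2\,d\bar N-\int\bar h_1\bar h_2\,d\mu\Big|>y\Big)\le Ce^{-cny^2}.$$

**Proof.** Put $\hat q(t)=n^{-1}\sum_iY_i(t)e^{Z_i(t)^\top\beta^0}$. The first integral equals $\int\hat h_1\hat h_2\hat q\,d\Lambda_0$ plus a martingale. The jumps and the predictable variation of this martingale are at most $C/n$. A martingale with jumps bounded by $a$ and predictable variation bounded by $v$ has two-sided tail at most $2\exp[-y^2/\{2(ay+v)\}]$ [16]. This gives the required bound for that term.

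For fixed $t$, the population denominators are bounded below and the sample ratios are bounded. Hoeffding's inequality therefore shows that $\hat h_1\hat h_2\hat q-\bar h_1\bar h_2\mathrm E\hat q$ has sub-Gaussian norm at most $C/\sqrt n$. By Minkowski's inequality, so does its integral against $\Lambda_0$. □

The remaining term $n^{-1}\sum_i\int Z_{ij}\,dN_i$ of the gradient is a bounded iid average with mean $\int\mathrm E_{t,\beta^0}Z_j\,d\mu$. Thus the same tail bound holds for each entry of the gradient and the Hessian, at any fixed parameter with bounded linear predictor.

## Appendix B. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** By Lemma 2 and a union bound, all entries of $\dot\ell(\beta^0)$ and $\ddot\ell(\beta^0)-\Sigma$ are at most $Cr_n$ in absolute value, with probability tending to one. In particular, $\|\ddot\ell_{SS}(\beta^0)-\Sigma_{SS}\|_2\le Csr_n\to0$.

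The next two estimates follow ideas in [2] and [6, Lemma 3.2]. If $\|\delta\|_Z\le2$, the weights at $\beta^0+\delta$ are within factors $e^{\pm4}$ of those at $\beta^0$. The same is then true of all variances, so
$$cI\preceq\ddot\ell_{SS}(\beta^0+\delta)\preceq CI.\tag{B.1}$$
The third derivative of $\ell$ in coordinate $j$ and directions $v,v'\in\mathbb R^S$ is an integrated third central moment. On the set $\|\delta\|_Z\le2$, its absolute value is at most
$$2K(v^\top\ddot\ell v)^{1/2}(v'^\top\ddot\ell v')^{1/2}\le C\|v\|_2\|v'\|_2 .$$
Integrating along $[0,\delta]$ proves (a).

For (b), note that $\|v\|_Z\le K\sqrt s\|v\|_2$ for $v\in\mathbb R^S$. Hence (B.1) holds on the ball of radius $1/(K\sqrt s)$ about $\delta$. At its center, the gradient of the restricted objective has norm at most $\sqrt s\kappa=o(s^{-1/2})$. By convexity and (B.1), the minimizer exists and is unique, and $\Delta=\check\beta-\beta^0-\delta$ satisfies $\|\Delta\|_2\le C\sqrt s\kappa$.

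Integrating the Hessian from $\beta^0+\delta$ to $\check\beta$ and using (a) gives
$$\|\Sigma_{\cdot S}\Delta+\lambda(0,\check z-\zeta)\|_\infty\le\kappa+Cs(\lambda+\kappa)\kappa\le C\kappa(1+s\lambda).$$
The $S$ block bounds $\|\Sigma_{SS}\Delta\|_\infty$. Since $\Delta=\Sigma_{SS}^{-1}(\Sigma_{SS}\Delta)$ and $\Sigma_{S^cS}\Delta=B(\Sigma_{SS}\Delta)$, Assumption 3 gives the result. □

**Proof of Proposition 2.** With probability at least $1-1/n$, we have $\|\delta(\lambda)\|_Z\le1$ for all $\lambda\le b$. For fixed $\lambda$, apply Lemma 2 with $f(z)$ equal to $z^\top\beta^0$ plus the truncation of $z^\top\delta(\lambda)$ to $[-1,1]$. On the event just described, truncation leaves the sample gradient unchanged. It changes the population gradient by $O(n^{-2})$.

Take a union bound over the coordinates and over a grid of mesh $r_n/s$ in $[0,b]$. Since $\ln n=O(\ln p)$, with probability tending to one we have on this grid
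$$\|\dot\ell\{\beta^0+\delta(\lambda)\}-\Gamma\{\delta(\lambda)\}\|_\infty\le Cr_n .$$
The entries of $\ddot\ell$ and $D\Gamma$ are bounded by $K^2$, and $\delta$ is $Cs$-Lipschitz in $\|\cdot\|_1$. The bound therefore extends to all of $[0,b]$. Since $\Gamma\{\delta(\lambda)\}=-\lambda(\sigma,\zeta(\lambda))$, Proposition 1(b) with $\kappa=Cr_n$ gives (6). □

## Appendix C. Proof of Lemma 1

Let $\rho^{(l)}$ be the $l$th derivative of $\rho_\theta$ with respect to $\theta$ at $\theta=1$. The functions $\rho_\theta,\rho^{(1)},\ldots,\rho^{(k)}$ are real analytic on the whole line. As $u\to-\infty$, their definition gives
$$\rho^{(l)}(u)\sim u^le^u,\qquad\rho_\theta(u)\sim\begin{cases}e^{\theta u}\int_0^1\{q(t,1)/q(t,\theta)\}\,dt,&\theta<1,\\-e^u,&\theta>1.\end{cases}$$
These orders are distinct, so the functions are linearly independent on the line. By analyticity they are also linearly independent on $[-1,1]$. Their Gram matrix under the law of $U$ is therefore invertible. A suitable linear combination $\psi$ then has any prescribed inner products with them, and these inner products are $g_\psi(\theta),g'_\psi(1),\ldots,g^{(k)}_\psi(1)$. □
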